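\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{result}[thm]{Result}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{clm}[thm]{Claim}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\owp}{\ensuremath{\mathsf{1WP}}}
\newcommand{\twp}{\ensuremath{\mathsf{2WP}}}
\newcommand{\dwt}{\ensuremath{\mathsf{DWT}}}
\newcommand{\pt}{\ensuremath{\mathsf{PT}}}
\newcommand{\dagi}{\ensuremath{\mathsf{DAG}}}
\newcommand{\all}{\ensuremath{\mathsf{All}}}
\newcommand{\phoml}{\mathsf{PHom_L}}
\newcommand{\phomu}{\mathsf{PHom_U}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\SP}{\ensuremath{\#\mathsf{P}}}
\newcommand{\homo}{\rightsquigarrow}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Ex}{\mathbb{E}}

\title{Approximating Path and Tree Queries on Probabilistic Graphs:\\ An Elementary Proof}
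\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Amarilli, van Bremen, Gaspard and Meel determined, for path and tree queries on six classes of probabilistic graphs, when the query probability admits an FPRAS in combined complexity. Their inapproximability results assume $\RP\neq\NP$, and they leave two unlabelled cases open. Their proof rests on the FPRAS of Arenas et al.\ for counting the words accepted by a nondeterministic automaton (\#NFA), and on Sly's hardness theorem for independent sets. We reprove the classification without either result.

The main step is a direct FPRAS for one-way path queries on acyclic instances. It enumerates possible worlds edge by edge. A partial world branches on the next edge if it is among the heaviest to realize some partial match; otherwise it follows a fair coin and doubles its weight. The analysis consists of one counting inequality and Chebyshev's inequality. The same proof gives the known FPRASes for \#NFA and for two-terminal reliability on directed acyclic graphs. All the inapproximable cases follow from one construction based on vertex covers.
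\end{abstract}

\section{Introduction}

A \emph{probabilistic graph} is a directed graph with labelled edges, each of which is present independently with a given probability. It is a tuple-independent database whose relations are binary~\cite{SORK11}. A Boolean conjunctive query over such a database can be drawn as a graph too, and \emph{probabilistic query evaluation} asks how likely the query graph is to have a homomorphism to the random instance. Amarilli, Monet and Senellart~\cite{AMS17} studied this problem in \emph{combined complexity}, where both graphs are input, and found it \SP-hard even for some classes of paths and trees.

One can then ask for a \emph{combined FPRAS}, i.e., a randomized algorithm that achieves relative error~$\epsilon$ in time polynomial in the query, the instance and~$1/\epsilon$. Amarilli, van Bremen, Gaspard and Meel~\cite{ABGM25} answered this question for all but two of the pairs of classes in Table~\ref{tab:main}. Their proofs are reductions that involve two deep theorems. For the upper bound, they compile the query into a nondeterministic ordered binary decision diagram, remove the probabilities with gadgets, and run the \#NFA scheme of Arenas, Croquevielle, Jayaram and Riveros~\cite{ACJR21}. For the lower bounds, they start from Sly's theorem on independent sets in graphs of bounded degree~\cite{Sly10}.

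\paragraph*{Main Results.}
We give an elementary proof of this classification. The queries are one-way paths (\owp), two-way paths (\twp), downward trees (\dwt) or polytrees (\pt). The instances may also be directed acyclic graphs (\dagi) or arbitrary graphs (\all).

\begin{result}[\cite{ABGM25}; Sections~\ref{sec:labelled} and~\ref{sec:unlabelled}]\label{res:main}
The cells of Table~\ref{tab:main} marked \textup{P}, \textup{A} or \textup{N} are correct. The labelled \textup{N} cells hold already for a fixed signature with two labels. In the \dagi{} column, the \textup{A} cells are \SP-hard already for a fixed query, and their FPRAS also accepts acyclic arity-two databases.
\end{result}

\begin{table}[t]
\centering\small
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{c|cccccc}
\multicolumn{7}{c}{(a) Labelled: $\phoml(\mathcal G,\mathcal H)$}\\[3pt]
$\mathcal G\backslash\mathcal H$ & \owp & \twp & \dwt & \pt & \dagi & \all\\\hline
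\owp & P & P & P & A & A & N\\
\twp & P & P & N & N & N & N\\
\dwt & P & P & N & N & N & N\\
\pt  & P & P & N & N & N & N
\end{tabular}\qquad
\begin{tabular}{c|cccccc}
\multicolumn{7}{c}{(b) Unlabelled: $\phomu(\mathcal G,\mathcal H)$}\\[3pt]
$\mathcal G\backslash\mathcal H$ & \owp & \twp & \dwt & \pt & \dagi & \all\\\hline
\owp & P & P & P & P & A & ?\\
\twp & P & P & P & N & N & N\\
\dwt & P & P & P & P & A & ?\\
\pt  & P & P & P & N & N & N
\end{tabular}
\caption{The classification of~\cite{ABGM25}, for queries in $\mathcal G$ and instances in $\mathcal H$. P: solvable exactly in polynomial time. A: \SP-hard, with an FPRAS. N: \SP-hard, with no FPRAS unless $\RP=\NP$. The cells marked ``?'' are settled neither there nor here.}
\label{tab:main}
\end{table}

The difficult part is the FPRAS for \owp{} queries on \dagi{} instances. We obtain it from the following estimator.

\begin{result}[Proof of Proposition~\ref{prop:fpras}]\label{res:est}
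Given a \owp{} query with probability~$p$ on a probabilistic \dagi{} with $m$ edges, and an integer $K\geq1$, we can compute a random number $Z$ such that
\[
\Ex[Z]=p\qquad\text{and}\qquad \Ex[Z^2]\leq(1+1/K)^m\,p^2 .
\]
The algorithm uses only fair coins, and its worst-case time is polynomial in $K$ and the input length.
\end{result}

The algorithm keeps a list of weighted partial worlds. For each partial match of the query, the $K$ heaviest partial worlds that realize it are extended in both possible ways. Every other partial world is extended in one way, chosen by a coin. Whenever a choice of the remaining edges makes such a partial world satisfy the query, it does the same for $K$ others that are at least as heavy. Hence no coin puts more than a $1/K$ fraction of the expected output at stake, and this bounds the variance.

The scheme of~\cite{ACJR21} has been improved and generalized several times~\cite{MCM24,MdC25,dCM26}, and Feng and Guo~\cite{FG24} gave a direct scheme for reliability on DAGs. The simplest earlier route that we know, and the closest work to ours, is the list estimator of Vatsa and Eiers~\cite{VE26}. It is unbiased, and its second moment has a bound of the same form as in Result~\ref{res:est}. It builds one list per gate of a program by drawing from earlier lists in proportion to their weights, and divides by multiplicities to correct for overlaps. Its analysis writes the second moment as an average over modified runs in which a derivation is planted, and bounds those runs with an injection lemma of Meel and de Colnet. Further lemmas control the size of the weights and simulate the draws with fair coins. Our proof needs none of these steps. It explores the decision tree of the possible worlds, so there are no overlaps to correct, and it bounds the variance of each round for an arbitrary current list, so the history of the run plays no role. On the other hand, the estimator of~\cite{VE26} also handles grammars and DNNF circuits, which we do not, and we claim no improvement in running time.

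Several of our ingredients are classical. Following one random child and scaling its weight is Knuth's estimator for search trees~\cite{Knu75}; Purdom~\cite{Pur78} and Chen~\cite{Che92} extended it to follow several branches. Keeping heavy particles while randomizing light ones appears in particle filtering~\cite{FC03}, where martingale analyses are standard~\cite{Del04}. A budget per automaton state, and the exchange of prefixes that reach the same state, are already used in the \#NFA schemes above. What is new, to our knowledge, is the rule of branching on the $K$ heaviest prefixes of each state, together with the inequality that it yields (Claim~\ref{clm:light}).

For the lower bounds, we use a tree with one branch per variable, as in the proof of~\cite{ABGM25} for \dwt{} queries, which is itself adapted from Monet~\cite{Mon18}. The idea of walking down and back up a tree with a \twp{} query also comes from~\cite{ABGM25}. We observe that this one tree serves for all four minimal N cells, so that no degree bound and no general coding of labels are needed.

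\paragraph*{Consequences.}
Our proof of the upper bound applies unchanged to two-terminal reliability on DAGs and to \#NFA. It therefore also reproves the FPRAS of~\cite{ACJR21} on which the original argument relied. We do not treat the separate results of~\cite{ABGM25} on circuit lower bounds and regular path queries.

\paragraph*{Paper Structure.}
Section~\ref{sec:prelims} gives the definitions and the known facts that we use. Sections~\ref{sec:labelled} and~\ref{sec:unlabelled} prove the two halves of Table~\ref{tab:main}. Section~\ref{sec:consequences} derives the consequences, and Section~\ref{sec:conclusions} lists some remaining questions.

\section{Preliminaries}\label{sec:prelims}

\paragraph*{Probabilistic Graphs and Homomorphisms.}
A \emph{graph} has a finite non-empty vertex set~$V$ and a set $E\subseteq V^2$ of directed edges, each with one label from a finite \emph{signature}. An \emph{arity-two database} may in addition have parallel edges with distinct labels. A \emph{match} of a graph $G$ in $H$ is a homomorphism, i.e., a map on vertices that sends each edge of~$G$ to an edge of~$H$ with the same label and direction. We write $G\homo H$ if there is a match. A set $A$ of edges of~$H$ also denotes the \emph{possible world} with these edges and all the vertices of~$H$.

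A \emph{probabilistic graph} $(H,\pi)$ gives each edge $e$ a rational probability $\pi(e)$, written in binary. The \emph{probability of the query}~$G$ is $\Pr[G\homo A]$, where $A$ contains each edge~$e$ independently with probability $\pi(e)$. The problem $\phoml(\mathcal G,\mathcal H)$ asks for this number, given the signature, $G\in\mathcal G$, $H\in\mathcal H$ and~$\pi$. Its \emph{unlabelled} version $\phomu(\mathcal G,\mathcal H)$ has a single label. An \emph{FPRAS} for a quantity $p$ also receives $\epsilon\in(0,1]$, runs in time polynomial in the input length and $1/\epsilon$, and with probability at least $3/4$ returns $Z$ such that $|Z-p|\leq\epsilon p$.

\paragraph*{Graph Classes.}
A \pt{} is an undirected tree in which each edge has been given one direction. It is a \dwt{} if all edges point away from a root, and a \twp{} if the tree is a path. A \owp{} is a \twp{} whose edges all point forward, and we identify it with its word of labels. Thus \owp{} is contained in both \twp{} and \dwt, both of these are contained in \pt, and $\pt\subseteq\dagi\subseteq\all$. Algorithms carry over to smaller classes and hardness to larger ones.

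\paragraph*{Exact Evaluation.}
As in~\cite{ABGM25}, the following results on exact evaluation are taken from earlier work.

\begin{prop}[\cite{AMS17}]\label{prop:exact}
The problems $\phoml(\pt,\twp)$, $\phoml(\owp,\dwt)$, $\phomu(\pt,\dwt)$ and $\phomu(\dwt,\pt)$ are solvable in polynomial time. The problem $\phoml(\owp,\pt)$ is \SP-hard.
\end{prop}

The signature is fixed in~\cite{AMS17}. Appendix~\ref{apx:exact} checks the two tractable labelled cases when it is part of the input.

\paragraph*{Vertex Covers.}
For an undirected graph $\Gamma$, let $c(\Gamma)$ be the probability that a uniformly random set of vertices is a vertex cover. By complementation, it is also the probability that such a set is independent. Computing $c(\Gamma)$ is \SP-hard, even for bipartite~$\Gamma$~\cite{PB83}. Since we allow unbounded degrees, a textbook blow-up argument (cf.~\cite{Sin93}) shows that approximation is hard too.

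\begin{lem}\label{lem:vc}
There is no FPRAS for $c(\Gamma)$ unless $\RP=\NP$.
\end{lem}

\begin{proof}
It is $\NP$-hard to decide if a graph $\Gamma$ with $n$ vertices has a vertex cover of size at most~$t$~\cite{Kar72}. Form $\Gamma'$ by replacing each vertex with $n+2$ copies and each edge with a complete bipartite graph. A set covers $\Gamma'$ iff the vertices whose copies all belong to it cover~$\Gamma$. For a uniformly random set, each vertex has this property independently with probability $\rho=2^{-n-2}$. So $c(\Gamma')\geq\rho^t$ if $\Gamma$ has a cover of size at most~$t$, and $c(\Gamma')\leq2^n\rho^{t+1}=\rho^t/4$ otherwise. An FPRAS with $\epsilon=1/2$ separates these cases. Then $\NP\subseteq\mathsf{BPP}$, which implies $\RP=\NP$~\cite{Ko82}.
\end{proof}

\section{Results in the Labelled Setting}\label{sec:labelled}

\paragraph*{1WP on DAG.}
We begin with the upper bound. Its proof uses none of the results quoted above.

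\begin{prop}\label{prop:fpras}
$\phoml(\owp,\dagi)$ has an FPRAS, even when the instance is an acyclic arity-two database.
\end{prop}

\begin{proof}
Let $G=R_1\cdots R_k$ be the query, $p$ its probability, and $V$ the vertex set of the instance. Sort the edges of the instance as $e_1,\dots,e_m$ by a topological order of their sources, so that every directed walk uses edges in increasing order. We may assume $m\geq1$. Write $E_{\leq j}=\{e_1,\dots,e_j\}$ and $E_{>j}=\{e_{j+1},\dots,e_m\}$.

A \emph{state} is an element of $Q=V\times\{0,\dots,k\}$. A set of edges \emph{reaches} the state $(v,i)$ if it contains a walk labelled $R_1\cdots R_i$ that ends at~$v$; this always holds for $i=0$. The states reached by a set $A$ are computable in polynomial time by induction on~$i$, and $G\homo A$ iff $A$ reaches some $(v,k)$. Acyclicity is used only for the following exchange property.
\begin{itemize}
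\item[($\star$)] Let $A\subseteq E_{\leq j}$ and $B\subseteq E_{>j}$ satisfy $G\homo A\cup B$. Then $A$ reaches a state $q$ such that $G\homo A'\cup B$ for every $A'\subseteq E_{\leq j}$ that reaches~$q$.
\end{itemize}
Indeed, a match in $A\cup B$ is a walk that takes some number $i\geq0$ of edges in~$A$, arrives at a vertex~$v$, and takes its remaining edges in~$B$. We let $q=(v,i)$.

\medskip\noindent\emph{The algorithm.}
Let $K\geq1$ be an integer. We build lists $L_0,\dots,L_m$, where an \emph{entry} of $L_j$ is a pair $(A,w)$ of a set $A\subseteq E_{\leq j}$ and a \emph{weight} $w\geq0$. For $j<m$, the two \emph{children} of such an entry $x$ are
\[
x^0=\bigl(A,\ (1-\pi(e_{j+1}))\,w\bigr)\qquad\text{and}\qquad x^1=\bigl(A\cup\{e_{j+1}\},\ \pi(e_{j+1})\,w\bigr).
\]
The list $L_0$ has the single entry $(\emptyset,1)$. For $j=0,\dots,m-1$:
\begin{enumerate}
\item For each state $q$, \emph{mark} the $K$ heaviest entries of $L_j$ whose sets reach~$q$, or all of them if there are fewer than~$K$. Break ties by position in the list.
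\item For each marked entry, put both children in $L_{j+1}$. For each unmarked entry, choose one child with a fresh fair coin, double its weight, and put it in~$L_{j+1}$.
\end{enumerate}
The output $Z$ is the total weight of the entries $(A,w)$ of $L_m$ with $G\homo A$.

Each round lengthens the list by the number of marked entries, so no list has more than $1+mK|Q|$ entries. Each weight is a product of at most $2m$ factors of the form $\pi(e)$, $1-\pi(e)$ or~$2$. The running time is therefore polynomial in $K$ and the input length.

\medskip\noindent\emph{The analysis.}
Let $B$ be a random subset of $E_{>j}$ drawn according to~$\pi$. Define the \emph{value} of an entry at time~$j$, and the total value of~$L_j$, by
\[
\val_j(A,w)=w\cdot\Pr_B[G\homo A\cup B],\qquad Z_j=\sum_{x\in L_j}\val_j(x).
\]
Thus $Z_0=p$ and $Z_m=Z$. The algorithm does not know the intermediate values, but its marking rule ensures that only entries of small value are left to chance.

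\begin{clm}\label{clm:light}
For $j<m$, every unmarked entry $x$ of $L_j$ satisfies $\val_j(x)\leq Z_j/K$.
\end{clm}

\begin{proof}
Let $x=(A,w)$. Fix $B\subseteq E_{>j}$ with $G\homo A\cup B$, and take $q$ from~($\star$). Since $A$ reaches $q$ and $x$ is unmarked, there are $K$ entries $(A',w')$ of $L_j$ such that $A'$ reaches $q$ and $w'\geq w$. All of them satisfy $G\homo A'\cup B$. Hence
\[
K\,w\cdot\mathbf 1[G\homo A\cup B]\ \leq\sum_{(A',w')\in L_j}w'\cdot\mathbf 1[G\homo A'\cup B].
\]
This also holds for every other $B\subseteq E_{>j}$, as the left side is then zero. Taking the expectation over $B$ gives $K\,\val_j(x)\leq Z_j$.
\end{proof}

Now fix $L_j$. Conditioning on $e_{j+1}$ gives $\val_j(x)=\val_{j+1}(x^0)+\val_{j+1}(x^1)$ for every entry~$x$. So a marked entry contributes exactly $\val_j(x)$ to $Z_{j+1}$. An unmarked entry contributes $\val_j(x)\pm\delta_x$, where $\delta_x=\val_{j+1}(x^1)-\val_{j+1}(x^0)$ and the signs are independent and uniform. Thus $\Ex[Z_{j+1}\mid L_j]=Z_j$. Since $|\delta_x|\leq\val_j(x)$, Claim~\ref{clm:light} gives
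\[
\Ex[Z_{j+1}^2\mid L_j]\ =\ Z_j^2+\sum_{x\text{ unmarked}}\delta_x^2\ \leq\ Z_j^2+\frac{Z_j}{K}\sum_{x\text{ unmarked}}\val_j(x)\ \leq\ \Bigl(1+\frac1K\Bigr)Z_j^2 .
\]
By induction, $\Ex[Z]=p$ and $\Ex[Z^2]\leq(1+1/K)^mp^2$, which is Result~\ref{res:est}. For $K=\lceil8m/\epsilon^2\rceil$, the variance of $Z$ is at most $(\exp(\epsilon^2/8)-1)\,p^2\leq\epsilon^2p^2/4$. If $p=0$ then $Z=0$. Otherwise, Chebyshev's inequality gives $\Pr[|Z-p|>\epsilon p]\leq1/4$.
\end{proof}

\paragraph*{DWT and 2WP on DWT, and 1WP on Arbitrary Graphs.}
We next describe the construction behind all our inapproximability results. Let $\Gamma$ be an undirected graph with edges $f_1,\dots,f_\ell$, where $\ell\geq1$. Let $W_1,\dots,W_\ell$ be two-way paths with at least two edges each, all starting with a forward edge of the same label. We define a probabilistic polytree $T$ with a root~$r$ as follows.
\begin{itemize}
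\item For each vertex $u$ of $\Gamma$, create an edge $r\to x_u$ with that label and probability~$1/2$.
\item For each edge $f_j$ and each endpoint $u$ of~$f_j$, extend $r\to x_u$ to a copy of~$W_j$, using fresh vertices and edges of probability~$1$. Call the last vertex $y_{u,j}$ of this copy a \emph{tip}.
\end{itemize}
For a set $U$ of vertices of~$\Gamma$, let $T_U$ be the possible world obtained by deleting the edges $r\to x_u$ with $u\notin U$. If a query has a match in $T_U$ exactly when $U$ covers~$\Gamma$, then its probability is $c(\Gamma)$. By construction:
\begin{itemize}
\item[($\star\star$)] If $U$ covers $\Gamma$, then every $W_j$ has a match in $T_U$ that starts at $r$ and ends at a tip.
\end{itemize}
We write $\overline W$ for the mirror image of a path~$W$, so that the concatenation $W\overline W$ can be matched by following a match of $W$ and then retracing it.

\begin{prop}\label{prop:hardl}
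The problems $\phoml(\dwt,\dwt)$, $\phoml(\twp,\dwt)$ and $\phoml(\owp,\all)$ are \SP-hard, and have no FPRAS unless $\RP=\NP$. A fixed signature with two labels suffices.
\end{prop}

\begin{proof}
Let $W_j$ be the one-way path $b\,a^j\,b$, so that $T$ is a \dwt. Let $T^\circ$ be obtained from $T$ by merging all tips with~$r$, and define $T^\circ_U$ likewise. For the three problems we use, respectively:
\begin{itemize}
\item the \dwt{} obtained by merging the first vertices of $W_1,\dots,W_\ell$, on the instance~$T$;
\item the \twp{} $W_1\overline{W_1}\cdots W_\ell\overline{W_\ell}$, on the instance~$T$;
\item the \owp{} $W_1\cdots W_\ell$, on the instance~$T^\circ$.
\end{itemize}
If $U$ covers~$\Gamma$, then in each case the matches from~($\star\star$) fit together at $r$ into a match of the query.

Conversely, a match of the query contains a match of every~$W_j$. In both $T_U$ and $T^\circ_U$, the only $b$-edges that can be followed by an $a$-edge are the edges $r\to x_u$ with $u\in U$. So the match of $W_j$ starts with such an edge, and continues into the copy of some $W_i$ with $u\in f_i$. That copy has exactly $i$ edges labelled $a$ before its final $b$-edge, so $i=j$. Hence $U$ meets every~$f_j$.

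Each query thus has probability $c(\Gamma)$, and the constructions take polynomial time. We conclude by the \SP-hardness of $c(\Gamma)$ and by Lemma~\ref{lem:vc}.
\end{proof}

Together with Proposition~\ref{prop:exact} and the inclusions between classes, Propositions~\ref{prop:fpras} and~\ref{prop:hardl} give Table~\ref{tab:main}(a).

\section{Results in the Unlabelled Setting}\label{sec:unlabelled}

\paragraph*{1WP and DWT on DAG.}
These cases need Proposition~\ref{prop:fpras} and two standard observations, which we use in the same way as~\cite{ABGM25}.

\begin{prop}\label{prop:easyu}
The problems $\phomu(\owp,\dagi)$ and $\phomu(\dwt,\dagi)$ have an FPRAS. They are \SP-hard already for the one-way path with three edges, and so is $\phoml(\owp,\dagi)$.
\end{prop}

\begin{proof}
An unlabelled \dwt{} of height $h$ contains the one-way path with $h$ edges, and maps onto that path by sending each vertex to its depth. The two queries are therefore equivalent, and Proposition~\ref{prop:fpras} applies.

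For hardness, let $\Gamma$ be bipartite with sides $X$ and~$Y$. Direct its edges from $X$ to $Y$ and give them probability~$1$. Add vertices $s$ and $t$, and edges $s\to x$ and $y\to t$ of probability $1/2$ for all $x\in X$ and $y\in Y$. A possible world has no walk of length three iff the vertices of $\Gamma$ whose added edge is kept form an independent set. So the query has probability $1-c(\Gamma)$.
\end{proof}

\paragraph*{2WP on PT.}
We reuse the tree~$T$, letting the position of one backward edge identify each~$W_j$. The verification is the usual level argument for oriented paths~\cite{HN04}.

\begin{prop}\label{prop:hardu}
$\phomu(\twp,\pt)$ is \SP-hard, and has no FPRAS unless $\RP=\NP$.
\end{prop}

\begin{proof}
Build $T$ from the unlabelled paths
\[
W_j\ =\ {\rightarrow}^{\,j+1}\ {\leftarrow}\ {\rightarrow}^{\,\ell+2-j}\qquad(1\leq j\leq\ell),
\]
each of which has $\ell+4$ edges, and take the query $W_1\overline{W_1}\cdots W_\ell\overline{W_\ell}$. By~($\star\star$), it has a match in $T_U$ whenever $U$ covers~$\Gamma$.

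For the converse, assign \emph{levels} to the vertices of $T$ so that $r$ has level~$0$ and every edge goes up one level. The tips have level $\ell+2$, and all vertices other than $r$ and the tips have levels between $1$ and $\ell+1$. A match of $W_j$ in $T_U$ ends $\ell+2$ levels above its start, so it goes from $r$ to some tip~$y_{u,i}$. In the underlying undirected tree, it is a walk of length $\ell+4$ between two vertices at distance $\ell+4$. It is therefore the path from $r$ to~$y_{u,i}$, which is a copy of~$W_i$. Its first edge shows that $u\in U$, and the position of its backward edge shows that $i=j$. So $U$ meets~$f_j$.

Hence the query has probability $c(\Gamma)$, and we conclude as in Proposition~\ref{prop:hardl}.
\end{proof}

Propositions~\ref{prop:exact}, \ref{prop:easyu} and~\ref{prop:hardu} give Table~\ref{tab:main}(b) by the inclusions between classes. This completes the proof of Result~\ref{res:main}.

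\section{Consequences}\label{sec:consequences}

The proof of Proposition~\ref{prop:fpras} uses only three facts about the event $G\homo A$: there are polynomially many states, the event and the reached states can be tested in polynomial time, and ($\star$) holds. The meaning of ``reaches'' may even depend on the round~$j$. Other choices of states thus give two more known theorems.

\paragraph*{Network Reliability.}
The \emph{two-terminal reliability} of a probabilistic graph with distinguished vertices $s$ and $t$ is the probability that it contains a directed path from $s$ to~$t$.

\begin{cor}[\cite{ABGM25,FG24}]
Two-terminal reliability has an FPRAS on directed acyclic graphs.
\end{cor}

\begin{proof}
Order the edges as before. The states are the vertices, and $A$ reaches $v$ if it contains a possibly empty path from $s$ to~$v$. For~($\star$), take the vertex at which a path from $s$ to $t$ in $A\cup B$ has used all its edges from~$A$.
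\end{proof}

Feng, Fu and Guo~\cite{FFG26} have since obtained an FPRAS for this problem on general graphs. Our argument does not give their result, because our proof of~($\star$) needs acyclicity.

\paragraph*{Counting Words.}
The problem \#NFA asks how many words of length~$m$, with $m$ given in unary, a nondeterministic finite automaton accepts.

\begin{cor}[\cite{ACJR21}]
\#NFA has an FPRAS.
\end{cor}

\begin{proof}
We may assume that the alphabet is $\{0,1\}$: code the letters by distinct binary words of a common length, subdivide the transitions accordingly, and multiply $m$ by that length. Let $e_1,\dots,e_m$ be the positions of the word, each with probability $1/2$. In round~$j$, a set $A\subseteq E_{\leq j}$ stands for the word of length $j$ with ones at the positions in~$A$. It reaches a state $q$ of the automaton if some run on this word leads from an initial state to~$q$. The event is acceptance, and ($\star$) holds with the state that an accepting run visits after $j$ letters. We return $2^mZ$.
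\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusions}

The approximability results of Table~\ref{tab:main} follow from one branching rule, and its inapproximability results from one tree construction. We have not resolved the two open cells, which both amount to approximating the probability that an arbitrary unlabelled graph contains a walk of a given length. It would also be interesting to know whether the branching rule extends from words to trees, and so to the DNNF circuits and grammars treated in~\cite{dCM26,VE26}.

\appendix

\section{Proposition~\ref{prop:exact} with the Signature as Input}\label{apx:exact}

We treat $\phoml(\pt,\twp)$ and $\phoml(\owp,\dwt)$ together. Root the instance at an endpoint in the first case, and at its own root in the second. In both cases, the image of any match lies on a path from a vertex towards the root. In a possible world, call the longest path of kept edges from $v$ towards the root, ignoring directions, the \emph{run} of~$v$. The query then holds iff it has a match in some run.

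For $d$ between $0$ and the depth of~$v$, say that $(v,d)$ is \emph{satisfying} if the query has a match in the path of $d$ edges from $v$ towards the root. As the query is a tree, we can test this in polynomial time by computing the possible images of each of its vertices bottom-up. The test only compares labels for equality, so the signature may be part of the input.

Let $g(v,d)$ be the probability, over the edges below~$v$, that no vertex in the subtree of $v$ has a match in its run, when the run of $v$ has length~$d$. If $(v,d)$ is satisfying then $g(v,d)=0$. Otherwise, writing $e_u$ for the edge between $v$ and a child~$u$, independence gives
\[
g(v,d)=\prod_{u\text{ child of }v}\Bigl(\pi(e_u)\,g(u,d+1)+(1-\pi(e_u))\,g(u,0)\Bigr).
\]
These are polynomially many numbers in $[0,1]$, and their denominators divide the product of the denominators of the edge probabilities. We can thus compute them bottom-up in polynomial time, and return $1-g(r,0)$, where $r$ is the root.

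\end{document}
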